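# The Sharp Accuracy Guarantee for k-medians Clustering in Networks and Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-medians clustering as a zero-sum game in which one player chooses a connected network of length $L$ with an $n$-point sample in it, and the other places $k$ centers. On a segment, a cost of $nL/(4k-2)$ is known to be guaranteed. We prove that a cost of $(3/8+o(1))\,nL/k$ is guaranteed on every network, with the $o(1)$ term depending on $k$ alone. Weighted binary trees show that the constant $3/8$ is best possible. The same sharp bound holds in arbitrary metric spaces, with $L$ the weight of a minimum spanning tree of the sample. It is derived from the bound $f+\sqrt{3fnL/2}$ for facility location with opening cost $f$, whose constant is also best possible.

## 1 Introduction

Let $\xi=(x_1,\dots,x_n)$ be a sample in a metric space $(X,\rho)$. A finite nonempty set $\sigma\subset X$ of *centers* clusters the sample at the cost

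$$F(\xi,\sigma)=\sum_{i=1}^n\rho(x_i,\sigma),\qquad \rho(x,\sigma)=\min_{c\in\sigma}\rho(x,c). \tag{1}$$

The $k$-medians problem asks to minimize (1) subject to $|\sigma|\le k$. It is NP-hard on networks [Kariv and Hakimi, 1979], polynomially solvable on trees [Tamir, 1996], and approximable within a constant factor in general metrics [Jain and Vazirani, 2001, Li and Svensson, 2016]. Such results do not say how large the optimum itself can be.

That question was raised for a segment in [Khachay et al., 2017] and answered with a full proof in [Khachay and Khachay, 2019]. For $k>1$, every sample in a segment of length $L$ can be clustered at cost at most $nL/(4k-2)$, and this bound is attainable. The argument depends on the linear order of the sample. A related game in a planar region was studied in [Haimovich and Magnanti, 1988].

For trees, sharp guarantees are classical when the largest distance to a center replaces the sum [Meir and Moon, 1975]. Sharp comparisons between the optimal costs for different $k$ appear in [Francis et al., 2002]. Quantization theory describes the optimal cost for a fixed distribution as $k\to\infty$, including distributions on curves [Graf and Luschgy, 2000, Aydın, 2025].

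We ask what accuracy can be guaranteed when nothing is known about the data except the length $L$ needed to connect them. As far as we know, the best available upper bound is $nL/(2k)$, obtained by the folklore tree-doubling argument. The segment gives a lower bound of about half of this. We show that neither has the right constant, and that the answer is asymptotically $3nL/(8k)$.

The proof uses two known tools. One is the integrality of the facility location linear program on trees [Kolen, 1983]. The other is the Lagrangian passage from facility location to $k$-medians [Jain and Vazirani, 2001], with a few extra centers allowed as in [Li and Svensson, 2016]. The main new ingredient is a sharp packing inequality for tent functions on a tree, stated as the Proposition in Section 3.2.

## 2 Problem Statement and the Main Result

A *network* is a finite connected graph whose edges are segments of positive length, equipped with the shortest-path metric $\rho$. Its *length* is the sum of the edge lengths. Sample points and centers may lie anywhere on the edges, and sample points may coincide.

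The first player chooses a network $N$ of unit length and a sample $\xi\in N^n$. The second player answers with at most $k$ centers and pays $F(\xi,\sigma)$. The best accuracy guarantee is the lower value

$$v_*(n,k)=\sup_N\ \sup_{\xi\in N^n}\ \min_{\sigma\subset N,\ |\sigma|\le k}F(\xi,\sigma).$$

**Theorem.**

(i) *For any network of length $L$, any $n$-point sample $\xi$ in it, and any $k\ge6$, there is a set $\sigma$ of at most $k$ centers with*

$$F(\xi,\sigma)\le\frac{3nL}{8\,(k-\lceil\log_2k\rceil-2)}. \tag{2}$$

(ii) *For any such network and sample and any $f>0$, there is a finite nonempty set $\sigma$ with*

$$f|\sigma|+F(\xi,\sigma)\le f+\sqrt{\tfrac32\,fnL}. \tag{3}$$

(iii) *For any $k\ge1$ and any $n$ divisible by $2k$, there are a tree of length $L$ and an $n$-point sample $\xi$ in it such that*

$$F(\xi,\sigma)\ge\frac{3nL}{8k+2}\qquad\text{whenever }|\sigma|\le k. \tag{4}$$

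*Moreover, the constant $3/2$ in (3) cannot be decreased.*

In particular, $v_*(n,k)\sim 3n/(8k)$ as $k\to\infty$ and $n/k\to\infty$. Thus the worst network is asymptotically $3/2$ times as expensive to cluster as a segment of the same length.

The Theorem has two consequences in which no network is given.

**Corollary 1.** *Let $\xi$ be an $n$-point sample in any metric space, let $L$ be the weight of its minimum spanning tree, and let $k\ge 6$. Then (2) holds for some set $\sigma$ of at most $k$ sample points. The constant $3/8$ is best possible, even for samples in $(\mathbb R^d,\ell_1)$ with $d$ unbounded and centers allowed anywhere in $\mathbb R^d$.*

**Corollary 2.** *Let $V$ be a finite metric space with a spanning tree of weight $L$, and let $\delta>0$. There is a random set $\sigma\subseteq V$ such that*

$$\mathbb E|\sigma|\le1+\frac{3L}{8\delta}\qquad\text{and}\qquad\mathbb E\,\rho(x,\sigma)\le\delta\quad\text{for every }x\in V.$$

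*The constant $3/8$ is again best possible.*

Bounds (2) and (4) differ by a factor of $1+O(k^{-1}\log k)$. We do not determine $v_*(n,k)$ exactly for fixed $k$, and we do not know whether the logarithm is necessary. Some correction to $3nL/(8k)$ is needed: for $k=2$, the three leaves of a star with three equal edges cost $2nL/9>3nL/16$.

## 3 Proof of the Main Result

We write $t_+=\max\{t,0\}$. For the upper bounds, declare the sample points to be vertices and delete edges until a spanning tree $T$ remains. The length does not increase and no distance between vertices decreases. We may therefore assume that the network is a tree $T$ of length $L>0$ whose vertex set $V$ contains the sample. The centers constructed for (2) and (3) will belong to $V$.

### 3.1 Naïve Upper Bound

A closed walk traversing every edge of $T$ twice has length $2L$. Place $k$ equally spaced centers on this walk, with a uniformly random offset. The expected distance from any given point to the nearest center is at most $L/(2k)$. Hence some offset gives $F(\xi,\sigma)\le nL/(2k)$.

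This argument ignores the fact that a center near a branching point serves all the adjacent branches. Linear programming duality takes this into account.

### 3.2 Reducing to a Linear Program

Fix a root $o\in V$, weights $w_x\ge0$ for $x\in V$ with total $M$, and a price $f>0$. Put

$$\Phi(f)=\min_{C\subseteq V\setminus\{o\}}\Big\{f|C|+\sum_xw_x\,\rho(x,C\cup\{o\})\Big\}.$$

Set $f_o=0$ and $f_y=f$ for $y\ne o$. With $x$ ranging over the vertices of positive weight and $y$ over $V$, consider the program

$$\min\Big\{\sum_yf_y\zeta_y+\sum_{x,y}w_x\rho(x,y)\pi_{xy}\ :\ \sum_y\pi_{xy}=1,\quad 0\le\pi_{xy}\le\zeta_y\Big\}. \tag{5}$$

We use the following result of [Kolen, 1983]; see also [Bárány et al., 1986]. *If $\rho$ is the path metric of a tree with vertex set $V$, then for all nonnegative $f_y$ and $w_x$, program (5) has an optimal solution with entries in $\{0,1\}$.*

So the value of (5) is $\Phi(f)$. Writing the dual variables of the equations as $w_xR_x$, we obtain

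$$\Phi(f)=\max\Big\{\sum_xw_xR_x\ :\ \sum_xw_x\big(R_x-\rho(x,y)\big)_+\le f_y\quad(y\in V)\Big\}. \tag{6}$$

The constraint at the root says that $R_x\le\rho(x,o)$. As a function of $y$, the constrained sum is convex on each edge, so it is at most $f$ everywhere on $T$. It remains to bound the objective of (6).

**Proposition.** *Let finitely many points $p_i\in T$, weights $w_i>0$, and radii $R_i\le\rho(p_i,o)$ be given, and define the tents $\tau_i(y)=(R_i-\rho(p_i,y))_+$. If $\varphi=\sum_iw_i\tau_i\le1$ on $T$, then*

$$\sum_iw_i(R_i-1)\le\frac38\,L. \tag{7}$$

Given $\delta>0$, apply the Proposition to an optimal solution of (6), after dividing all lengths by $\delta$ and multiplying all weights by $\delta/f$. This gives

$$\Phi(f)\le\delta M+\frac{3fL}{8\delta}. \tag{8}$$

Now let $w_x$ be the multiplicity of $x$ in $\xi$, so that $M=n$. Minimizing over $\delta$ yields

$$\Phi(f)\le\sqrt{\tfrac32\,fnL}. \tag{9}$$

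Paying $f$ for the center at $o$ proves point (ii). The Proposition is proved in the next two subsections.

### 3.3 A Quadratic Estimate

We first reduce to the case $1\le R_i\le4$. Suppose that a tent with apex $p$ has radius $R>4$, and let $\bar p$ be the point of the path $[p,o]$ at distance $R/2$ from $p$. Since $\rho(\bar p,y)\ge|\rho(p,y)-R/2|$, we have

$$2\big(R/2-\rho(p,y)\big)_++\big(R/2-\rho(\bar p,y)\big)_+\le\big(R-\rho(p,y)\big)_+ .$$

Replacing the tent by the combination on the left preserves the hypotheses. It does not decrease the left side of (7), because $3(R/2-1)\ge R-1$. After finitely many replacements, all radii are at most $4$. We then discard the tents of radius less than $1$, and subdivide $T$ so that every $p_i$ is a vertex.

Let $a_{ij}$ be the distance from $p_i$ to the point where the paths $[p_i,o]$ and $[p_j,o]$ meet, so that $\rho(p_i,p_j)=a_{ij}+a_{ji}$. Define

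$$I_{ij}=\int_0^{\min\{a_{ij},a_{ji}\}}(R_i-a_{ij}-t)_+(R_j-a_{ji}-t)_+\,dt,$$

$$J_{ij}=\int_{\min\{a_{ij},a_{ji}\}}^{\infty}(R_i-a_{ij}-t)_+(R_j-a_{ji}-t)_+\,dt .$$

Sums over $i,j$ run over all ordered pairs, including $i=j$.

**Lemma 1.** $\displaystyle L\ge\sum_iw_iR_i^2-\sum_{i,j}w_iw_jJ_{ij}$.

*Proof.* Let $u(y)$ be the sum of $w_i\tau_i(y)$ over those $i$ for which $y\in[p_i,o]$, and let $v=\varphi-u$. Since $0\le v\le1-u$, we have $2u-u^2+v^2\le1$. Integrating with respect to length gives

$$L\ge\int_T2u-\int_Tu^2+\int_Tv^2 .$$

Every tent vanishes at the root, so

$$\int_T2u=\sum_iw_iR_i^2,\qquad\int_Tu^2=\sum_{i,j}w_iw_j(I_{ij}+J_{ij}).$$

It therefore suffices to prove that $\int_Tv^2\ge\sum_{i,j}w_iw_jI_{ij}$.

A *branch* at a vertex $z$ is a component of $T\setminus\{z\}$ that does not contain $o$. For such a branch $\beta$, put

$$h_\beta=\max_{y\in\beta}\rho(z,y),\qquad g_\beta(t)=\sum_{i:\,p_i\in\beta}w_i\big(R_i-\rho(p_i,z)-t\big)_+ .$$

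Let $\mathcal B_z(t)$ be the set of branches at $z$ with $h_\beta>t$.

If $I_{ij}>0$, then $p_i$ and $p_j$ lie in distinct branches $\beta,\beta'$ at their meeting vertex, with $a_{ij}\le h_\beta$ and $a_{ji}\le h_{\beta'}$. Hence

$$\sum_{i,j}w_iw_jI_{ij}\le\sum_z\int_0^\infty\sum_{\beta\in\mathcal B_z(t)}\ \sum_{\beta'\in\mathcal B_z(t)\setminus\{\beta\}}g_\beta(t)g_{\beta'}(t)\,dt. \tag{10}$$

If $y$ lies in a branch $\beta$ at $z$, then every other branch $\beta'$ at $z$ contributes $g_{\beta'}(\rho(z,y))$ to $v(y)$. For a fixed $y$, different vertices $z$ account for disjoint sets of tents. Thus $v(y)^2$ is at least the sum, over $z$, of the squares of their total contributions. Integrate this inequality, retaining in each branch $\beta$ only one path of length $h_\beta$ from $z$. We obtain

$$\int_Tv^2\ge\sum_z\int_0^\infty\sum_{\beta\in\mathcal B_z(t)}\Big(\sum_{\beta'\in\mathcal B_z(t)\setminus\{\beta\}}g_{\beta'}(t)\Big)^2dt. \tag{11}$$

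Fix $z$ and $t$. Let $\ell=|\mathcal B_z(t)|$ and $\Gamma=\sum g_\beta$, the sum being over $\mathcal B_z(t)$. The integrand of (10) is $\Gamma^2-\sum g_\beta^2$, and that of (11) is $(\ell-2)\Gamma^2+\sum g_\beta^2$. Both vanish for $\ell\le1$. The second is at least the first for $\ell=2$, because $g_\beta^2+g_{\beta'}^2\ge2g_\beta g_{\beta'}$, and trivially so for $\ell\ge3$. $\square$

To bound the remaining quadratic term, we test the constraint $\varphi\le1$ at two points for each tent. For $R\in[1,4]$, put

$$m(R)=3R^2-8R+8=R^2+2(R-2)^2,$$

$$e(R)=(R-2)_+,\qquad B(R)=4e(R),\qquad A(R)=m(R)-B(R).$$

Thus $A(R)=m(R)$ for $R\le2$, and $A(R)=4+3e(R)^2$ for $R\ge2$. On $[1,4]$ the function $A$ is continuous, is at least $8/3$, and has slope at least $-2$.

Let $p_i'$ be the point of $[p_i,o]$ at distance $e(R_i)$ from $p_i$. For a function $g$ on $T$, define

$$P_i(g)=A(R_i)\,g(p_i)+B(R_i)\,g(p_i').$$

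**Lemma 2.** *For all $i,j$, we have $6J_{ij}\le P_i(\tau_j)+P_j(\tau_i)$.*

This lemma completes the proof of the Proposition. Indeed, since $A,B\ge0$ and $\varphi\le1$, it gives

$$\sum_{i,j}w_iw_jJ_{ij}\le\frac13\sum_iw_iP_i(\varphi)\le\frac13\sum_iw_i\,m(R_i).$$

Lemma 1 then yields

$$L\ge\sum_iw_i\Big(R_i^2-\frac{m(R_i)}3\Big)=\frac83\sum_iw_i(R_i-1),$$

which is (7).

### 3.4 The Inequality for Two Tents

Put

$$H(r,s)=6\int_0^\infty(r-t)_+(s-t)_+\,dt.$$

This function is symmetric and convex in each argument, and $H(r,s)=3sr^2-r^3$ for $0\le r\le s$. We begin with the inequality needed when one apex lies on the path from the other to the root.

**Lemma 3.** *For $R,S\in[1,4]$ and $0\le r\le R$,*

$$A(S)\,r+B(S)\big(r-e(S)\big)_++A(R)(r+S-R)_++B(R)\big(S-|r-2|\big)_+\ \ge\ H(r,S). \tag{12}$$

*Proof.* Write $e=e(R)$, $\varepsilon=|S-2|$, and $q=S-1$. Note that $e\le2$ and $\varepsilon\le\min\{2,S\}$. Let

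$$D=H(r,S)-A(S)\,r$$

be the amount that the last three terms on the left of (12) must cover. We record two elementary facts:

$$D=8qr-(1+q)^3\qquad\text{if } S\le2 \text{ and } r\ge S, \tag{13}$$

$$e(2S-e)=S^2-(e-S)^2\ge4q\qquad\text{if } S\le e\le2. \tag{14}$$

Cut $[0,R]$ at those of the points $\varepsilon$, $R-S$, $S+2$ that belong to it. On each resulting interval, the left side of (12) is concave in $r$ and the right side is convex. So it suffices to check the cut points and the endpoints. The endpoint $r=0$ is trivial.

**Case $r=\varepsilon$.** If $S\le2$, then

$$D=-\varepsilon\,(S^2-3S\varepsilon+3\varepsilon^2)\le0.$$

By convexity, it follows that

$$H(r,S)\le A(S)\,r\qquad\text{for all } 0\le r\le2-S. \tag{15}$$

If $S>2$, then $D=\varepsilon(6\varepsilon-\varepsilon^2-4)$. This is nonpositive for $\varepsilon\le1/2$ and never exceeds $4\varepsilon$. For $\varepsilon>1/2$, one term of (12) is enough:

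- if $R\le2$, the third term is at least $\frac83\cdot2\varepsilon\ge4\varepsilon$;
- if $2<R<5/2$, the third term is at least $4(2\varepsilon-e)\ge4\varepsilon$;
- if $R\ge5/2$, the fourth term equals $8e\varepsilon\ge4\varepsilon$.

**Case $r=R-S>0$.** If $R\le2$, apply (15). Let $R=2+e>2$. The fourth term of (12) equals $4e^2$ when $r\le2$, and $4e(2S-e)$ when $r\ge2$. We show that it covers $D$ in each of four subcases.

(a) *$S\ge2$.* Here $r\le2\le S$ and $e=r+\varepsilon$, so

$$4e^2-D=2r(2-r)+\varepsilon r(8-3r)+3\varepsilon^2r+4\varepsilon^2+r^3\ge0 .$$

(b) *$r\le S<2$.* Substituting $S=2+e-r$ and maximizing the resulting quadratic in $r$, we find

$$\frac Dr=-7r^2+(10+9e)r-4-4e-3e^2\le\frac{68e-12-3e^2}{28}.$$

If the last expression is nonpositive, we are done. Otherwise, since $r\le S$ means $r\le1+e/2$,

$$D\le\Big(1+\frac e2\Big)\frac{68e-12-3e^2}{28}\le\frac{31e^2+62e-12}{28}\le4e^2 .$$

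The final step holds because $81e^2-62e+12$ has discriminant $-44$.

(c) *$S<2$ and $S\le r\le2$.* Here $e=r-1+q$, and (13) gives

$$4e^2-D=4(r-1)^2+q^3+(7q^2-5q+1)>0 .$$

(d) *$S<2<r$.* Here $S\le e\le2$ and $r\le3-q$. By (13) and (14),

$$4e(2S-e)-D\ge16q-8q(3-q)+(1+q)^3=q^3+(11q^2-5q+1)>0 .$$

**Case $r=S+2\le R$.** Now $S\le e\le2$, so $0\le q\le1$ and $(1+q)^3\ge8q^{3/2}\ge8q^2$. By (13),

$$D=8q(q+3)-(1+q)^3\le24q.$$

By (14), the third term of (12) is

$$(4+3e^2)(2S-e)\ge6e(2S-e)\ge24q .$$

**Case $r=R$.** The left side of (12) is at least $m(S)R+m(R)S-4e(S)^2-4e(R)^2$. Both this expression and $H(R,S)$ are symmetric in $R$ and $S$, so assume $S\le R$. Their difference is

$$S(R-S)^2+2R(S-2)^2+2S(R-2)^2-4e(S)^2-4e(R)^2 .$$

This is clearly nonnegative if $R\le2$ or $S\ge2$. If $S<2<R$, it equals

$$S(e+\varepsilon)^2+2R\varepsilon^2-2\varepsilon e^2,$$

which is nonnegative because $S\ge 1$ and $(e+\varepsilon)^2\ge4e\varepsilon\ge2\varepsilon e^2$. $\square$

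*Proof of Lemma 2.* By symmetry, assume that $a=a_{ij}\ge b=a_{ji}$. Put

$$R=R_i,\qquad S=R_j,\qquad r=R-a-b,\qquad s=S-2b .$$

Then $6J_{ij}=H(r,s)$, so we may assume $0<r\le R$ and $0<s\le S$. We have

$$\tau_i(p_j)=r,\qquad\tau_i(p_j')\ge\big(r-e(S)\big)_+,\qquad\tau_j(p_i)=(r+S-R)_+ .$$

If $R\le2$, then $B(R)=0$. If $R>2$, then

$$\rho(p_j,p_i')=b+|a-(R-2)|=\max\{2-r,\ 2b+r-2\}.$$

Let $G$ be the sum of the first three terms of (12). In both cases it suffices to prove

$$G+B(R)\big(\min\{S+r-2,\ s+2-r\}\big)_+\ge H(r,s). \tag{16}$$

Fix $R,S,r$, and regard $s$ as a variable in $[0,S]$. The left side of (16) is concave on each side of the point $s=r-2$, and the right side is convex. The inequality is trivial at $s=0$ and is Lemma 3 at $s=S$.

It remains to check $s=r-2$ when $0<r-2<S$. There $H(r,s)=2s^3+6s^2$. If $s\le1$, then

$$G\ge\tfrac83(s+2)\ge8s\ge H(r,s).$$

Let $s>1$, so that $1<s\le R-2\le2$. On $[s,S]$, the function $t\mapsto A(t)\,r+A(R)(r+t-R)$ has slope at least

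$$-2(s+2)+4+3s^2=3s^2-2s>0 .$$

Therefore

$$G\ge A(s)\,r+A(R)(r+s-R)\ge H(r,s).$$

The last inequality is Lemma 3 with $s$ in place of $S$: its second and fourth terms vanish, and $r+s-R=2s+2-R\ge0$. $\square$

The Proposition and point (ii) are now proved.

### 3.5 Fixing the Number of Centers

A bound for facility location does not directly give a bound for a prescribed $k$, because the $k$-medians relaxation has an integrality gap even on stars [Li and Svensson, 2016]. We combine two facility location solutions by cutting the tree at a few vertices.

Put

$$l=k-\lceil\log_2k\rceil-2\ge1,\qquad\Delta=\frac{3nL}{8l},\qquad c(C)=F(\xi,C\cup\{o\})\quad\text{for } C\subseteq V\setminus\{o\}.$$

We may assume that $c(C)>\Delta$ whenever $|C|\le l$, since otherwise (2) holds.

Call $C$ *$f$-optimal* if it minimizes $f|C|+c(C)$. For small $f$, every $f$-optimal set has more than $l$ elements. For large $f$, the empty set is $f$-optimal. The prices admitting an optimal set of size at most $l$, and those admitting one of size greater than $l$, thus form two nonempty closed sets covering $(0,\infty)$. These sets intersect, so for some $f>0$ there are $f$-optimal sets $C_0,C_1$ with $|C_0|\le l<|C_1|$.

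By (9),

$$f|C_0|+c(C_0)=f|C_1|+c(C_1)\le2\sqrt{fl\Delta}.$$

Choose $\theta\in[0,1)$ with $(1-\theta)|C_0|+\theta|C_1|=l$. Then

$$(1-\theta)\,c(C_0)+\theta\,c(C_1)\le2\sqrt{fl\Delta}-fl\le\Delta. \tag{17}$$

Let $U=C_0\cup C_1$. Since $c(C_0)>\Delta$, we also have

$$f|U|\le f|C_0|+f|C_1|<4\sqrt{fl\Delta}-\Delta\le4fl,\qquad\text{so}\quad|U|<4l. \tag{18}$$

For a vertex set $Z\ni o$ and a component $K$ of the graph $T-Z$, put

$$c_K(C)=\sum_{i:\,x_i\in K}\rho(x_i,C\cup Z).$$

Every path leaving $K$ meets $Z$, so $c_K(C)$ depends on $C$ only through $C\cap K$. We maintain a set $Z$ and numbers $\theta_K\in[0,1]$ such that

$$\sum_K\big((1-\theta_K)|C_0\cap K|+\theta_K|C_1\cap K|\big)\le l, \tag{19}$$

$$\sum_K\big((1-\theta_K)\,c_K(C_0)+\theta_K\,c_K(C_1)\big)\le\Delta. \tag{20}$$

By (17), these hold for $Z=\{o\}$ and all $\theta_K=\theta$. Minimize the left side of (20) subject to (19). The feasible region is a cube cut by one half-space, so an optimal vertex has at most one fractional coordinate $\theta_K$.

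Suppose that there is a fractional component $K$ and that $|U\cap K|\ge2$. Add to $Z$ a centroid of $U\cap K$, that is, a vertex $z\in K$ such that every component of $K-z$ contains at most half of $U\cap K$. Let the new components inherit $\theta_K$. This preserves (19) and (20). Now minimize again, changing only the coordinates of the new components. At most one coordinate remains fractional, and its component contains at most half as many points of $U$ as $K$ did.

By (18), this step is performed at most $\lfloor\log_2|U|\rfloor\le\lceil\log_2l\rceil+1$ times.

If a fractional component $K$ remains at the end, then $|U\cap K|\le1$. Set $\theta_K$ to whichever of $0$ and $1$ gives the smaller cost. This preserves (20). It also preserves (19). This is clear if $U\cap K$ is empty. Otherwise the term of $K$ in (19) was positive, so the other terms, being integers, sum to at most $l-1$.

Finally, take

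$$\sigma=Z\cup\bigcup_K(C_{\theta_K}\cap K).$$

Then $F(\xi,\sigma)\le\Delta$ and $|\sigma|\le l+\lceil\log_2l\rceil+2\le k$. This proves point (i).

### 3.6 Attainability of the Constant

For $h\ge1$, take a complete binary tree with $2^h$ leaves. A vertex has *level* $j$ if $2^j$ leaves descend from it. Give each edge between levels $j-1$ and $j$ the length $2^{-j}$, and attach to the top vertex a stem of length $2^{-h}$. The resulting tree $T_h$ has length

$$\sum_{j=1}^h2^{h-j+1}\,2^{-j}+2^{-h}=\frac23\,2^h+\frac13\,2^{-h}.$$

Write $2k$ as a sum of distinct powers $2^h$ with $h\ge1$, and glue the corresponding trees $T_h$ at the free ends of their stems. We obtain a tree of length

$$L\le\frac{4k+1}3 .$$

Let $\xi=(x_1,\dots,x_{2k})$ consist of its vertices of level $0$. We claim that

$$\sum_{i=1}^{2k}\big(1-\rho(x_i,y)\big)_+\le1\qquad\text{for every point } y \text{ of the tree}. \tag{21}$$

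A vertex of level $j$ is at distance $1-2^{-j}$ from each of its $2^j$ leaves, and at distance at least $1$ from every other sample point. So the sum in (21) equals $1$ there. At the gluing point it equals $0$. Convexity on the edges gives (21) everywhere.

For any set $\sigma$ of centers, $\rho(x_i,\sigma)\ge1-\sum_{c\in\sigma}(1-\rho(x_i,c))_+$. Summing over $i$ and using (21), we get

$$F(\xi,\sigma)\ge2k-|\sigma|. \tag{22}$$

For $|\sigma|\le k$ and $n=2k$, this gives

$$\frac{F(\xi,\sigma)}{nL}\ge\frac{3k}{2k(4k+1)}=\frac3{8k+2}.$$

Repeating every sample point equally often proves (4) for all $n$ divisible by $2k$.

For $f=1$ and $n=2k$, inequality (22) shows that the left side of (3) is always at least $2k$, while $fnL\le2k(4k+1)/3$. Letting $k\to\infty$ shows that $3/2$ cannot be decreased. Point (iii), and with it the Theorem, is proved.

### 3.7 Arbitrary Metric Spaces

*Proof of Corollary 1.* Regard a minimum spanning tree of the sample as a network. Its path distances dominate the original distances, and the centers constructed in Section 3.5 are its vertices. This proves the upper bound.

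For sharpness, take the tree of Section 3.6, rooted at the gluing point $o$. Let the sample contain each vertex of level $0$ with multiplicity $t$, and every other vertex once. Embed the vertices isometrically in $\ell_1$, with one coordinate for each edge $\eta$. This coordinate of a vertex $x$ equals the length $\lambda_\eta$ if $\eta$ lies on $[x,o]$, and equals $0$ otherwise. The embedded sample has a spanning tree of weight $L$.

Suppose that a cluster has $n_\eta$ and $n_\eta'$ points on the two sides of $\eta$. With any center in $\ell_1$, it costs at least $\sum_\eta\lambda_\eta\min\{n_\eta,n_\eta'\}$, and a centroid vertex of the cluster attains this value. So centers outside the tree do not help, and (22) shows that $k$ centers cost at least $tk$. Since $n/t\to2k$ as $t\to\infty$, the resulting lower bound on $F/(nL)$ tends to $1/(2L)\ge3/(8k+2)$. $\square$

*Proof of Corollary 2.* It suffices to work with the path metric of the spanning tree. By (8), for all $f\ge0$ and $w_x\ge0$ there is $C\subseteq V\setminus\{o\}$ with

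$$f\Big(|C|-\frac{3L}{8\delta}\Big)+\sum_xw_x\big(\rho(x,C\cup\{o\})-\delta\big)\le0 ;$$

for $f=0$, take $C=V\setminus\{o\}$. The minimax theorem for finite games gives a random set $C$ for which each of the bracketed quantities has nonpositive expectation. Put $\sigma=C\cup\{o\}$.

For sharpness, take the vertex set of the tree of Section 3.6 and $\delta=1/2$. By (22), any random set meeting the distance requirement has $\mathbb E|\sigma|\ge k$, whereas $3L/(8\delta)\le k+1/4$. $\square$
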